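# The Minimax Regret of Adaptive Control in Autoregressive Exogenous Systems with Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for autoregressive exogenous (ARX) systems with a quadratic input–output cost rely on geometrically decaying Markov parameters. We determine the minimax regret, up to logarithmic factors, for every rate of decay. If the Markov parameters at lags $h$ and beyond have total norm at most $\psi(h)$, the minimax regret over $T$ steps is

$$\mathfrak r_T(\psi)=\max_{1\le h\le T}\ \max\Big\{\min\big(\psi(h)\sqrt{hT},\ \psi(h)^2T^{2/3}\big),\ h\,\psi(h)^4\Big\}.$$

In particular, $\tilde O(\sqrt T)$ regret is possible if and only if $\psi(h)=\tilde O(h^{-1/2})$. A large infinite-dimensional class therefore has the same regret exponent as a first-order system. For $\psi(h)=h^{-\alpha}$ the optimal exponent is $\max\{\frac12,\frac{2+2\alpha}{3+6\alpha},1-4\alpha\}$. One polynomial-time algorithm, given only the horizon and the cost, attains all of these rates without knowing $\psi$. It applies to stable multivariable systems with sub-Gaussian martingale noise, and needs no controllability or persistence of excitation.

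## 1. Introduction

**ARX Systems with Long Memory:** An ARX system generates outputs $y_t\in\mathbb R^m$ from inputs $u_t\in\mathbb R^p$ and noise $e_t$ by

$$y_t=\sum_{k=1}^{t}\big(A_ky_{t-k}+B_ku_{t-k}\big)+e_t. \tag{1}$$

The matrices $A_k,B_k$ are its Markov parameters. They decay geometrically when (1) comes from a stable finite-dimensional predictor. Diffusion, echoes and long delays produce much slower decay. The input–output form (1) still describes such systems, but the number of parameters that matter grows polynomially with the horizon.

**Finite-time Adaptive Control:** Lale et al. (2021) study (1) with a finite-dimensional realization. For quadratic costs they prove $\tilde O(T^{2/3})$ regret, and $\tilde O(\sqrt T)$ regret if the optimal controller is persistently exciting. Like Simchowitz et al. (2020), they measure memory by a decay function $\psi$, truncate at a lag $h$ with $\psi(h)\lesssim1/T$, and pay a polynomial in $h$. For $\psi(h)=h^{-\alpha}$ with $\alpha<1$, this lag exceeds the horizon.

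A better truncation does not recover the $\sqrt T$ rate. From $N$ probing steps, such a system can be estimated with squared error of order $N^{-(1+2\alpha)/(2+2\alpha)}$. Charging this error at every step, as the usual certainty equivalence analysis does, gives the regret exponent $\frac{2+2\alpha}{3+4\alpha}$. This exceeds $\frac12$ for every $\alpha$. We show that control can be considerably easier than this calculation suggests, and we find the correct rate.

**Table 1:** Regret for output feedback control, omitting logarithmic factors.

| Work | Regret | Memory | Remark |
|---|---|---|---|
| Simchowitz et al. (2020) | $\mathrm{poly}(h)\sqrt T$ | $\psi(h)\lesssim 1/T$ | strongly convex cost |
| Lale et al. (2021) | $T^{2/3}$ | geometric | known order |
| Lale et al. (2021) | $\sqrt T$ | geometric | exciting optimal controller |
| Liu (2026) | at most $\sqrt T$ | finite-dimensional | Gaussian, $Q\succ0$ |
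| **Corollary 4** | $\mathfrak r_T(\psi)$ | any $\psi$ | optimal, $\psi$ unknown |
| | $\sqrt T$ | $h^{-\alpha}$, $\alpha\ge1/2$ | |
| | $T^{(2+2\alpha)/(3+6\alpha)}$ | $h^{-\alpha}$, $\alpha_0\le\alpha\le1/2$ | $\alpha_0=(\sqrt{10}-2)/12$ |
| | $T^{1-4\alpha}$ | $h^{-\alpha}$, $0<\alpha\le\alpha_0$ | |

**Contributions:**

1. **Closed-loop identification at all lags.** We estimate the noise online so that the estimates are nearly uncorrelated with every past signal. Correlation estimates of the system are then accurate entry by entry, although the controller feeds these noise estimates back (Theorem 1).

2. **An algorithm that adapts to the memory.** An error in the input response at lag $h$ matters only through the part of the output that can be predicted $h$ steps ahead. Our algorithm measures this part and chooses its amount of exploration accordingly. Its regret is $\tilde O(\mathfrak r_T(\psi))$ for every $\psi$ at once (Theorem 2).

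3. **A matching lower bound.** Every algorithm has worst-case regret $\Omega(\mathfrak r_T(\psi))$, even if it knows $\psi$ (Theorem 3).

We assume open-loop stability and zero initial conditions. We do not optimize logarithmic factors or the dependence on $m$ and $p$.

## 2. Preliminaries

Sequences vanish at negative indices. For matrix sequences $f,g$, we write $fg$ for their convolution, and $(f^*g)_k=\sum_if_i^\top g_{k+i}$, $k\ge0$, for the adjoint operation. The Euclidean or spectral norm is $\|\cdot\|$, and $|X|$ is the sum of the absolute entries of $X$. Set

$$\|f\|_1=\sum_k|f_k|,\qquad \|f\|_2^2=\sum_k\|f_k\|_F^2,\qquad \psi_f(h)=\sum_{k\ge h}|f_k|.$$

By Young's inequality, $\|fg\|_2$ and $\|f^*g\|_2$ are at most $\min\{\|f\|_1\|g\|_2,\|f\|_2\|g\|_1\}$.

We write $f\sqsubseteq g$ if each entry of $f$ is at most the corresponding entry of $g$ in absolute value. Let $\Pi_r$ be the projection onto the Euclidean ball of radius $r$. Let $\mathrm{soft}_\varepsilon$ apply $x\mapsto\mathrm{sign}(x)(|x|-\varepsilon)_+$ entrywise. If all entries of $\tilde f-f$ are at most $\varepsilon$ in absolute value, then $\hat f=\mathrm{soft}_\varepsilon(\tilde f)$ has entrywise error at most $2\varepsilon$, and

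$$\hat f\sqsubseteq f,\qquad f-\hat f\sqsubseteq f,\qquad\|f-\hat f\|_2^2\le2\varepsilon\|f\|_1. \tag{2}$$

Fix $\kappa\ge2$. A *decay function* is a non-increasing $\psi:\{1,2,\dots\}\to[0,\infty)$ with $\psi(1)>0$ and $\psi(h)\to0$.

**Assumption 2.1 (Noise).** The noise is exogenous, independent of the controller's randomization, and adapted to a filtration $(\mathcal F_t)$. For all $v$,

$$\mathbb E[\exp(v^\top e_t)\mid\mathcal F_{t-1}]\le\exp(\kappa^2\|v\|^2/2),\qquad\mathbb E[e_te_t^\top\mid\mathcal F_{t-1}]=\Sigma_E\succeq\kappa^{-1}I,$$

where $\Sigma_E$ is a fixed unknown matrix.

**Definition 2.2 (System class).** $\mathcal S(\psi)$ consists of the systems (1) that satisfy Assumption 2.1 and

$$\sum_{k\ge h}\|A_k\|\le\psi(h),\quad\sum_{k\ge h}\|B_k\|\le\psi(h)\quad(h\ge1),\qquad\sigma_{\min}\Big(I-\sum_kA_kz^k\Big)\ge\frac1\kappa\quad(|z|\le1).$$

With $H=(I-A)^{-1}$ and $G=HB$, the system reads

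$$y=He+Gu,\qquad G_0=0.$$

At time $t$ the controller observes $y_t$ and then chooses $u_t$. For known $Q\succeq0$ and $R\succ0$, define

$$\mathcal C(u)=\mathbb E\sum_{t<T}\big(y_t^\top Qy_t+u_t^\top Ru_t\big),\qquad\mathrm{Regret}(T)=\mathcal C(u)-\inf_{u'}\mathcal C(u').$$

The infimum is over all causal policies that know the system. It is at most $TJ_\star$, where $J_\star$ is the optimal average cost (Appendix A). Our upper bound thus also holds, in expectation, for the regret of Lale et al. (2021).

Throughout, $L=\lceil\log_2T\rceil$. Constants $c,C>0$ depend only on $(m,p,Q,R,\kappa,\psi)$, and $T$ exceeds a constant depending on the same quantities.

## 3. System Identification

**Inputs.** Let $n_0=4\lceil L^8\sqrt T\rceil$, $n_j=2^jn_0$ and $I_j=[n_j,2n_j)\cap[0,T)$. There are at most $L$ epochs $I_j$. We use inputs of the form

$$u=\xi+\sum_jM^j(\hat e\,\mathbf 1_{I_j}),\qquad\|M^j\|_1\le L,\qquad \xi=\sum_j\xi^j. \tag{3}$$

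Here $\hat e$ estimates the noise. The probe $\xi^j$ consists of independent uniform vectors in $\{\pm1\}^p$ during the $N_j$ steps starting at time $5n_j/4$, and is zero otherwise. Its length $1\le N_j\le n_j/2$ is chosen when it starts.

The filter $M^j$ acts on the noise of epoch $j$ for all later times. Its coefficient $M^j_k$ is first needed at time $n_j+k$, and may depend on all data up to then. This lets the controller learn each lag shortly before using it.

**Estimating the noise.** Put $\eta_0=L^{-6}T^{-1/2}$. A *bet* is a sequence $f_t=\pm\eta\,x_{t-k}\,\mathbf i$. Here $1\le k\le T$, $\mathbf i$ is a coordinate vector of $\mathbb R^m$, and either

- $x$ is a coordinate of $y$, $u$ or $\hat e$, and $\eta=\eta_0$; or
- $x$ is a coordinate of some $\xi^j$, and $\eta=L^{-6}N_j^{-1/2}$.

> **Algorithm 1: Noise estimation**
>
> Start with weights $W^f=1$ for all bets $f$, and $W^0=1$. At each time $t$:
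> 1. Predict $\hat y_t=\Pi_{L^4}\big(\sum_fW^ff_t/(\eta_0W^0)\big)$.
> 2. Observe $y_t$. If $\|y_t\|>L^4$, stop and use zero inputs from now on.
> 3. Set $\hat e_t=\Pi_L(y_t-\hat y_t)$.
> 4. Update $W^f\leftarrow W^f(1+\hat e_t^\top f_t)$ and $W^0\leftarrow W^0(1-\eta_0\hat e_t^\top\hat y_t)$.

**Estimating the responses.** For each $j$ with $n_{j+1}<T$, let

$$d_j=\Big\lfloor\frac{n_j}{4L^2}\Big\rfloor,\qquad\varepsilon_j=\frac{L^{10}}{\sqrt{N_j}},\qquad\tau_j=\frac{L^{10}\sqrt T}{n_j},\qquad I_j'=[n_j,3n_j/2).$$

Set $\hat G^j_k=0$ outside $1\le k\le d_j$. Within this range, set

$$\tilde G^j_k=\frac1{N_j}\sum_sy_{s+k}(\xi^j_s)^\top,\qquad\hat G^j_k=\mathrm{soft}_{\varepsilon_j}(\tilde G^j_k). \tag{4}$$

For $0\le k\le T-3n_j/2$, set

$$\tilde F^j_k=\Big(\sum_{s\in I_j'}(y-\hat G^ju)_{s+k}\,\hat e_s^\top\Big)\Big(\sum_{s\in I_j'}\hat e_s\hat e_s^\top\Big)^\dagger,\qquad\hat F^j_k=\mathrm{soft}_{\tau_j}(\tilde F^j_k). \tag{5}$$

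The target of (5) is

$$F^j=H+\delta^jM^j,\qquad\text{where }\delta^j=G-\hat G^j.$$

This choice makes the model $(F^j,\hat G^j)$ exact at the current controller, since $F^j+\hat G^jM^j=H+GM^j$.

**Theorem 1 (Entrywise closed-loop identification).** *For any system in $\mathcal S(\psi)$ and any inputs of the form (3), the following hold on an event $\mathcal E$ of probability at least $1-T^{-10}$. Algorithm 1 never stops, $\sum_{t<T}\|\hat e_t-e_t\|^2\le CL^7\sqrt T$, and for all $j,k$ in (4) and (5),*

$$|\tilde G^j_k-G_k|\le\varepsilon_j,\qquad|\tilde F^j_k-F^j_k|\le\tau_j.$$

The proof is in Appendix B. The prediction in Algorithm 1 prevents the total weight from increasing, so no bet can gain much. This bounds all lagged correlations of $\hat e$. In particular, feedback through $\hat e$ cannot imitate a response to the probe.

## 4. Adaptive Control of ARX Systems with Long Memory

### 4.1 Adaptive Control Setting

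Let $S(G)$ be the operator $M\mapsto RM+G^*(QGM)$. For a model $y=Fe+Gu$, the best time-invariant policy $u=Me$ is

$$M=\mathcal P(G)F,\qquad\mathcal P(G)F=-S(G)^{-1}G^*(QF).$$

For the true system, put $M^\star=\mathcal P(G)H$ and $Y^\star=H+GM^\star$. Then

$$RM^\star+G^*(QY^\star)=0. \tag{6}$$

For any model $(\hat F,\hat G)$, with $\delta=G-\hat G$, it follows that

$$S(\hat G)\big(\mathcal P(\hat G)\hat F-M^\star\big)=\delta^*(QY^\star)-\hat G^*\big(Q(\hat F+\hat GM^\star-Y^\star)\big). \tag{7}$$

The last term involves the error in the closed-loop response, which (5) learns without probing. The first term is the only one that requires accurate probing. In it, $\delta_i$ meets only the coefficients $Y^\star_k$ with $k\ge i$. Errors at long lags are therefore multiplied by a small tail.

To compute the controller causally, we use $L^2$ steps of gradient descent:

$$\mathcal P^\flat(G)F=-\omega\sum_{i=0}^{L^2-1}(I-\omega S(G))^iG^*(QF),\qquad\omega=\big(\|R\|+\|Q\|\|G\|_1^2\big)^{-1}. \tag{8}$$

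### 4.2 Adaptive Control with Data-Driven Exploration

> **Algorithm 2: Adaptive control with unknown memory**
>
> **Input:** $T,Q,R$. Set $M^0=0$ and $\hat Y^0=0$. At each time $t$:
> 1. Obtain $\hat e_t$ from Algorithm 1.
> 2. For each $j\ge1$ with $n_j\le t$, compute the coefficient at lag $t-n_j$ of
> $$M^j=\mathcal P^\flat(\hat G^{j-1})\hat F^{j-1},\qquad\hat Y^j=\hat F^{j-1}+\hat G^{j-1}M^j.$$
> If the running $\ell^1$ norm of $M^j$ would exceed $L$, replace this and all later coefficients of $M^j$ by zero.
> 3. If $t=5n_j/4$, put $\hat\psi_j(h)=\sum_{k=h}^{n_j/4}|\hat Y^j_k|$ and start a probe of length
> $$N_j=\Big\lceil\max\Big\{\sqrt T,\ \max_{1\le h\le n_j/4}\min\big(\hat\psi_j(h)\sqrt{hn_j},\ \hat\psi_j(h)^2n_j^{2/3}\big)\Big\}\Big\rceil,$$
> capped at $n_j/2$.
> 4. Apply $u_t$ from (3).

The algorithm is causal. The estimate $\hat G^j$ is available by time $2n_j$. The coefficient $M^{j+1}_k$ uses $\hat F^j$ only up to lag $k+L^2d_j\le k+n_j/4$, and these estimates are available by time $2n_j+k$. All computations are finite sums and matrix operations of size polynomial in $T$.

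**Theorem 2 (Upper bound).** *For every decay function $\psi$ and every system in $\mathcal S(\psi)$, Algorithm 2 satisfies*

$$\mathrm{Regret}(T)\le C\,\mathfrak r_T(\psi)\log^{24}T.$$

*There is $\gamma_0=\gamma_0(m,p,Q,R,\kappa)>0$ such that, if $\psi(1)\le\gamma_0$, both $C$ and the required size of $T$ depend on $\psi$ only through $\psi(1)$.*

The proof is in Appendix C. After $N$ probing steps, the squared error in $G$ at lags of order $h$ is roughly $\min\{h/N,\psi(h)/\sqrt N\}$. By (7), it enters the cost multiplied by $\psi(h)^2$. The regret from this scale is therefore about

$$N+T\psi(h)^2\min\{h/N,\ \psi(h)/\sqrt N\}.$$

Minimizing over $N$ gives the first part of $\mathfrak r_T(\psi)$. The part $h\psi(h)^4$ comes from lags that have not yet had time to appear in the data.

## 5. Optimality of the Regret Rate

**Theorem 3 (Lower bound).** *Let $Q\ne0$. For every decay function $\psi$ and every possibly randomized algorithm, some system in $\mathcal S(\psi)$ with standard Gaussian noise has*

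$$\mathrm{Regret}(T)\ge c\,\mathfrak r_T(\psi).$$

*The constant $c$ and the required size of $T$ depend only on $Q$, $R$ and $\psi(1)$.*

The proof is in Appendix D. An echo at lag $h$ makes the output predictable $h$ steps ahead. Then $h$ input coefficients of unknown sign all affect the optimal policy, and each must be learned. A second construction hides all of the dynamics until time $h$.

**Corollary 4 (Minimax regret).** *If $Q\neq0$, the minimax regret over $\mathcal S(\psi)$ is $\tilde\Theta(\mathfrak r_T(\psi))$. In particular:*

*(a) It is $\tilde O(\sqrt T)$ if and only if $\psi(h)=\tilde O(h^{-1/2})$.*

*(b) For $\psi(h)=h^{-\alpha}$ with $\alpha>0$, it is $\tilde\Theta\big(T^{\max\{1/2,\ (2+2\alpha)/(3+6\alpha),\ 1-4\alpha\}}\big)$.*

*(c) Fix $0<\gamma\le\gamma_0$. For systems of order $d$, that is $\psi(h)=\gamma\mathbf 1\{h\le d\}$, it is $\tilde\Theta\big(\min\{\sqrt{dT},T^{2/3}\}+d\big)$, uniformly over $1\le d\le T$.*

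Part (c) shows that $T^{2/3}$, usually associated with inefficient exploration, is the optimal rate when $T^{1/3}\le d\le T^{2/3}$.

## 6. Related Works

**System Identification:** Infinite-order models are classical in estimation (Guo et al., 1990; Goldenshluger, 1998; Goldenshluger and Zeevi, 2001). Those works bound estimation or prediction error. The principle that a model need only be accurate where it affects the controller is central to identification for control (Hjalmarsson, 2005). Identity (7) is the form of that principle used here. Algorithm 1 is an instance of defensive forecasting (Vovk et al., 2005). Property (2) of soft thresholding is from Donoho (1995).

**Adaptive Control:** The $\sqrt T$ rate for finite-dimensional systems is well understood (Mania et al., 2019; Simchowitz and Foster, 2020; Simchowitz, 2020; Ziemann and Sandberg, 2025). Liu (2026) classifies the minimax rates of fixed finite-dimensional Gaussian families, and shows that positive definite input and output weights give at most $\sqrt T$. Corollary 4 identifies how much memory this conclusion tolerates. Perdomo et al. (2021) obtain dimension-free bounds in infinite-dimensional state spaces, with full state observation and geometric stability. Their rates are governed by the spectrum of the noise covariance. We know of no earlier matching bounds for quadratic input–output costs with slowly decaying Markov parameters.

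Controllers that act on estimated innovations appear in Lale et al. (2021), following the disturbance response controllers of Simchowitz et al. (2020). Correcting an approximate model by the measured response is familiar from iterative learning control (Amann et al., 1996). The rotation argument in Lemma A.2 is a standard tool for off-diagonal decay (Gröchenig and Klotz, 2010). Our first lower bound combines the small input gain of Cassel et al. (2020) with Assouad's method, as used by Simchowitz and Foster (2020). Adapting to $\psi$ costs at most logarithmic factors here. This contrasts with continuum-armed bandits, where optimal adaptation to smoothness is impossible (Locatelli and Carpentier, 2018).

# Appendix

Appendix A shows that optimal controllers inherit the decay of the system, and reduces regret to an input error. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Corollary 4. Time signals are restricted to $[0,T)$ and set to zero elsewhere.

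## A. Decay of the Optimal Controller

Define

$$\bar\psi(h)=\frac1h\sum_{i\le h}\psi(i),\qquad[f]_h=\sum_k\min\{1,k/h\}|f_k|=\frac1h\sum_{i=1}^h\psi_f(i),$$

$$\|f\|_\psi=\|f\|_1+\max_{1\le h\le T}\frac{[f]_h}{\bar\psi(h)}.$$

The norm $\|\cdot\|_\psi$ is monotone under $\sqsubseteq$, and $\psi_f(h)\le\|f\|_\psi\bar\psi(h)$ for $h\le T$. Since $k\mapsto\min\{1,k/h\}$ is subadditive,

$$\|fg\|_\psi\le\|f\|_\psi\|g\|_1+\|f\|_1\|g\|_\psi. \tag{9}$$

**Lemma A.1.** $\mathfrak r_T(\bar\psi)\le16\,\mathfrak r_T(\psi)$ *and* $\mathfrak r_T(\psi)\ge c\sqrt T$.

*Proof.* Given $h$, let $k\le h$ maximize $\sqrt k\,\psi(k)$. Summing $\psi(i)\le\sqrt{k/i}\,\psi(k)$ gives $\bar\psi(h)\le2\sqrt{k/h}\,\psi(k)$. Hence $\sqrt h\,\bar\psi(h)\le2\sqrt k\,\psi(k)$, $\bar\psi(h)\le2\psi(k)$ and $h\bar\psi(h)^4\le16k\psi(k)^4$. For the second claim take $h=1$. ∎

We use two classical facts about matrix functions with absolutely summable Fourier coefficients.

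- **Wiener's lemma.** If such a function is a power series that is invertible on the closed unit disc, its inverse is an absolutely summable power series.
- **Spectral factorization** (Gohberg and Krein, 1958). If such a function is positive definite on the unit circle, it equals $\Delta(z)^*\Delta(z)$ there, where $\Delta$ and $\Delta^{-1}$ are absolutely summable power series.

**Lemma A.2.** *There is a constant $K\ge1$ such that, for every system in $\mathcal S(\psi)$, every $\hat G\sqsubseteq G$ and every $F$,*

$$\|H\|_\psi,\ \|G\|_\psi\le K,\qquad\|\mathcal P(\hat G)F\|_1\le K\|F\|_1,\qquad\|\mathcal P(\hat G)F\|_\psi\le K\|F\|_\psi.$$

*If $\hat G$ is supported on lags at most $T$, the same bounds hold for $\mathcal P^\flat$, and*

$$\|\mathcal P^\flat(\hat G)F-\mathcal P(\hat G)F\|_1\le T^{-2}\|F\|_1.$$

*If $\psi(1)$ is sufficiently small, $K$ can be chosen independently of $\psi$.*

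*Proof.* The admissible pairs $(A,B)$ form a closed bounded subset of $\ell^1$ with uniformly vanishing tails, so this set is compact. Wiener's lemma and continuity of inversion show that the pairs $(H,G)$ also form a compact set.

For any complex $G'\in\ell^1$, define $S(G')$ using conjugate transposes. It is the Toeplitz operator with symbol $R+G'(z)^*QG'(z)\succ0$. By spectral factorization it is invertible on $\ell^1$. Thus $G'\mapsto\mathcal P(G')$ is locally Lipschitz from $\ell^1$ to the bounded operators on $\ell^1$. The complex sequences $G'$ with $G'\sqsubseteq G$ for some admissible $G$ form a relatively compact set. On this set $\mathcal P$ is bounded and Lipschitz, which proves the $\ell^1$ bounds.

Let $(\rho_\theta f)_k=\exp(\mathrm ik\theta)f_k$. The average of $|\exp(\mathrm ik\theta)-1|$ over $\theta\in[0,1/h]$ is within absolute constant factors of $\min\{1,k/h\}$. Therefore

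$$[f]_h\asymp h\int_0^{1/h}\|\rho_\theta f-f\|_1\,d\theta.$$

The identity $\rho_\theta H-H=(\rho_\theta H)(\rho_\theta A-A)H$ gives $[H]_h\le C[A]_h\le C\bar\psi(h)$. Then (9) bounds $\|G\|_\psi$. Also $\rho_\theta(\mathcal P(\hat G)F)=\mathcal P(\rho_\theta\hat G)\rho_\theta F$, so

$$[\mathcal P(\hat G)F]_h\le C\big([\hat G]_h\|F\|_1+[F]_h\big).$$

This proves the bound in $\|\cdot\|_\psi$.

The series (8), continued to infinity, equals $\mathcal P(\hat G)$. Its $i$th term has $\ell^2$ operator norm at most $C(1-c)^i$ and bandwidth at most $(i+1)T$. Its $\ell^1$ operator norm is thus at most $C\sqrt{(i+1)T}(1-c)^i$. The sum over $i\ge L^2$ is at most $T^{-2}$. Since $\bar\psi(h)\ge\psi(1)/T$ for $h\le T$, the bounds extend to $\mathcal P^\flat$.

Finally, if $\psi(1)$ is small, Neumann series invert $I-A$ and $S(G')$ on $\ell^1$. They give bounds and Lipschitz constants that do not depend on $\psi$. ∎

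In particular, $\|M^\star\|_\psi$ and $\|Y^\star\|_\psi$ are bounded by a constant.

**Lemma A.3.** *Every causal policy satisfies* $\mathrm{Regret}(T)\le C\,\mathbb E\|u-M^\star e\|_2^2+CL\,\mathfrak r_T(\psi)$.

*Proof.* Let $u^\star=M^\star e$, $y^\star=Y^\star e$ and $v=u-u^\star$. Expanding the cost gives

$$\mathcal C(u)-\mathcal C(u^\star)=\mathbb E\sum_{t<T}\big(2v_t^\top g_t+v_t^\top Rv_t+(Gv)_t^\top Q(Gv)_t\big),$$

where, by (6),

$$g_t=\mathbb E\Big[Ru^\star_t+\sum_{i<T-t}G_i^\top Qy^\star_{t+i}\,\Big|\,\mathcal F_t\Big]=-\sum_{k\le t}\sum_{i\ge T-t}G_i^\top QY^\star_{k+i}\,e_{t-k}.$$

Hence $\mathbb E\|g_t\|^2\le C\psi_G(T-t)^2\psi_{Y^\star}(T-t)^2\le C\bar\psi(T-t)^4$. By Lemma A.1, $\bar\psi(h)^4\le16\,\mathfrak r_T(\psi)/h$, so $\mathbb E\|g\|_2^2\le CL\,\mathfrak r_T(\psi)$. Since $R\succ0$,

$$-C\,\mathbb E\|g\|_2^2\le\mathcal C(u)-\mathcal C(u^\star)\le C\,\mathbb E\|v\|_2^2+\mathbb E\|g\|_2^2.$$

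Apply the upper bound to the given policy and the lower bound to its competitors. ∎

The expected stage cost of $u^\star$ is non-decreasing in $t$, and $\mathbb E\|g\|_2^2=o(T)$. Its limit is therefore $J_\star$, and $\inf\mathcal C\le\mathcal C(u^\star)\le TJ_\star$.

## B. Proof of Theorem 1

Let $\mu_t=y_t-e_t$ and $\nu_t=\mu_t-\hat y_t$. Both are determined before $e_t$ is drawn. By (3), $\|u_t\|\le\sqrt p+L^3$. As long as $\|e_s\|\le L/2$ for all $s\le t$, we have $\|y_t\|\le L^4$, and Algorithm 1 does not stop.

Let $\mathcal E$ be the event that $\max_{t<T}\|e_t\|\le L/2$ and that the following hold for every interval $I\subseteq[0,T)$. Bounds on entries are in absolute value.

**(E1)** For all $k\ge1$, the entries of the following sums over $t\in I$ are at most $L^6\sqrt T$:

$$\sum(e_te_t^\top-\Sigma_E),\quad\sum e_te_{t-k}^\top,\quad\sum e_t\hat e_{t-k}^\top,\quad\sum e_t\nu_t^\top,\quad\sum e_t\nu_t^\top\mathbf 1\{\|\nu_t\|\le L/2\}.$$

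**(E2)** For all $j$, the entries of the following sums are at most $L^6\sqrt{N_j}$:

- $\sum_{s\in I}e_{s+k}(\xi^j_s)^\top$, for all $k\in\mathbb Z$;
- $\sum_{s\in I}\hat e_{s+k}(\xi^j_s)^\top$, for all $k\le0$;
- $\sum_s\xi_{s+k}(\xi^j_s)^\top-\mathbf 1\{k=0\}N_jI_p$, for all $k\in\mathbb Z$, if probe $j$ is completed.

Each of these is a martingale sum, when $\xi_t$ is revealed after $y_t$. In (E2), condition on the start of probe $j$, after which there are at most $N_j$ nonzero terms. Until the noise bound first fails, all predictable multipliers are at most $L^5$. The sub-Gaussian Azuma inequality, and Bernstein's inequality for $e_te_t^\top-\Sigma_E$, bound each failure probability by $C\exp(-cL^2)$. There are polynomially many sums, so $\mathbb P(\mathcal E)\ge1-T^{-10}$. We work on $\mathcal E$.

**Lemma B.1.** *For every interval $I$ and $k\ge1$, the entries of $\sum_{t\in I}\hat e_tx_{t-k}^\top$ are at most $6L^7\sqrt T$ for $x\in\{y,u,\hat e\}$, and at most $6L^7\sqrt{N_j}$ for $x=\xi^j$. Moreover, $-\sum_{t<T}\hat e_t^\top\hat y_t\le3L^7\sqrt T$.*

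*Proof.* Every update multiplies a weight by $1+a_t$, where $|a_t|\le1/2$ and $\sum_ta_t^2\le1$. All weights therefore stay positive.

Let $v=\sum_fW^ff_t/(\eta_0W^0)$. The total weight changes by $\eta_0W^0\hat e_t^\top(v-\hat y_t)$. The vector $\hat e_t$ is a nonnegative multiple of $y_t-\hat y_t$, and $\hat y_t$ is the projection of $v$ onto a ball containing $y_t$. So this change is nonpositive.

The initial total weight is at most $T^2$. Using $\ln(1+a)\ge a-a^2$, every partial sum of the $a_t$ is at most $1+2\ln T\le3L$. Use both signs of each bet, subtract two partial sums, and divide by $\eta$. The last claim follows from the same bound for $W^0$. ∎

**Lemma B.2.** *We have $\|\hat e-e\|_2^2\le CL^7\sqrt T$. For $x\in\{e,\hat e\}$, every interval $I\subseteq[0,T)$ and every $k\in\mathbb Z$,*

$$\Big|\sum_{s\in I}x_{s+k}\hat e_s^\top-\mathbf 1\{k=0\}\,|I|\,\Sigma_E\Big|\le CL^7\sqrt T.$$

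*Proof.* We have $\hat e_t=\Pi_L(e_t+\nu_t)$ and $e_t=\Pi_L(e_t)$. Projections are firmly nonexpansive, so

$$\|\hat e-e\|_2^2\le\sum_t(\hat e_t-e_t)^\top\nu_t=\sum_t\hat e_t^\top\mu_t-\sum_t\hat e_t^\top\hat y_t-\sum_te_t^\top\nu_t.$$

By (1), $\mu$ is a combination of lagged inputs and outputs whose coefficients have bounded $\ell^1$ norm. Lemma B.1 and (E1) give the first claim.

For $k\ne0$, the case $x=\hat e$ is Lemma B.1. The case $x=e$, $k\ge1$ is (E1). The case $x=e$, $k\le-1$ follows from Lemma B.1 and $e=y-Ay-Bu$.

For $k=0$, note that $\hat e_t-e_t=\nu_t$ if $\|\nu_t\|\le L/2$. Otherwise $\|\hat e_t-e_t\|\ge L/2\ge\|e_t\|$, whether or not the projection is active. Hence (E1) and the first claim give

$$\Big|\sum_{t\in I}e_t(\hat e_t-e_t)^\top\Big|\le CL^7\sqrt T.$$

Now expand $\hat e=e+(\hat e-e)$ and use (E1) and the first claim again. ∎

*Proof of Theorem 1.* By (3),

$$y=He+G\xi+\sum_iGM^i(\hat e\mathbf 1_{I_i}).$$

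The filters in this expression have total $\ell^1$ norm at most $CL^2$. Correlate with $\xi^j$. By (E2) and Lemma B.1, every resulting correlation is $O(L^7\sqrt{N_j})$, apart from the term $N_jI_p$ from $\xi$ at lag zero. These bounds hold simultaneously on $\mathcal E$, so the dependence of $M^i$ on the data is immaterial. Thus

$$|\tilde G^j_k-G_k|\le CL^9/\sqrt{N_j}\le\varepsilon_j.$$

By (2), $\hat G^j\sqsubseteq G$ and $\delta^j\sqsubseteq G$. Next,

$$y-\hat G^ju=He+\delta^j\xi+\sum_i\delta^jM^i(\hat e\mathbf 1_{I_i}).$$

Correlate with $\hat e$ on $I_j'\subseteq I_j$. By Lemmas B.1 and B.2 and (E2), the first factor in (5) is $|I_j'|F^j_k\Sigma_E+O(L^9\sqrt T)$. The matrix being inverted is $|I_j'|\Sigma_E+O(L^7\sqrt T)$. Since $|I_j'|=n_j/2\ge L^8\sqrt T$ and $|F^j_k|\le CL$, we obtain

$$|\tilde F^j_k-F^j_k|\le CL^9\sqrt T/n_j\le\tau_j.\qquad∎$$

## C. Proof of Theorem 2

Write $\mathfrak r=\mathfrak r_T(\psi)$ and work on $\mathcal E$. For the analysis only, complete the estimates recursively by $\hat F^j_k=F^j_k$ for $k>T-3n_j/2$. This defines $M^{j+1}$ and $\hat Y^{j+1}$ at all lags and changes no coefficient that the algorithm uses.

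### C.1 Boundedness and the cost of probing

Since $N_j\ge\sqrt T$, splitting at lag $h=\lfloor T^{1/8}\rfloor\le d_j$ gives

$$\|\delta^j\|_1\le CL^{10}T^{-1/8}+K\bar\psi(h)\longrightarrow0. \tag{10}$$

We may therefore assume that $\|\delta^j\|_1$ is below any fixed constant. If $\psi(1)\le\gamma_0$ for a small enough $\gamma_0$, this follows instead from $\|\delta^j\|_1\le\|G\|_1\le C\psi(1)$. The constants below depend on $\psi$ only through this smallness, $K$ and $\psi(1)$. This will prove the last sentence of the theorem.

Suppose that the cap on $M^j$ is inactive. Theorem 1 and (2) give

$$\hat F^j\sqsubseteq F^j=H+\delta^jM^j,\qquad\|\hat F^j-F^j\|_2^2\le2\tau_j\|F^j\|_1. \tag{11}$$

With $\|\delta^j\|_1\le1/(2K)$, Lemma A.2 and (9) yield

$$\|M^{j+1}\|_1\le K^2+\tfrac12\|M^j\|_1,\qquad\|M^{j+1}\|_\psi\le K^2+K^2\|M^j\|_1+\tfrac12\|M^j\|_\psi.$$

By induction, no filter reaches its cap, and $\|M^j\|_\psi$, $\|F^j\|_\psi$ and $\|\hat Y^j\|_\psi$ are all at most $C$.

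In particular, $\hat\psi_j\le C\bar\psi$. The uncapped probe length is at most $\lceil\max\{\sqrt T,Cn_j^{2/3}\}\rceil\le n_j/2$, so this cap is also inactive. By Lemma A.1,

$$N_j\le C\mathfrak r. \tag{12}$$

### C.2 The effect of errors in the input response

**Lemma C.1.** *Let $\beta_j=\|(\delta^j)^*(Q\hat Y^j)\|_2$. Then $n_j\beta_j^2\le CL^{22}\mathfrak r$.*

*Proof.* Drop the index $j$. If $f$ is supported on lags at least $h$, then $f^*(QY)$ involves only $Y_k$ with $k\ge h$. Young's inequality gives

$$\|f^*(QY)\|_2\le C\|f\|_2\,\psi_Y(h). \tag{13}$$

Split $\delta=\delta'+\delta''$, with $\delta'$ containing the lags at most $d$. Split $\hat Y=Y'+Y''$, with $Y'$ containing the lags at most $n/4$. Then $\psi_{Y'}=\hat\psi$. We bound three terms, using Lemma A.1 each time.

*Lags of $G$ that were not estimated.* By (13),

$$n\|(\delta'')^*(Q\hat Y)\|_2^2\le Cn\bar\psi(d)^4\le CL^2d\,\bar\psi(d)^4\le CL^2\mathfrak r.$$

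*Lags of $\hat Y$ not seen when $N$ was chosen.* By (2), $\|\delta'\|_2^2\le C\varepsilon$. Since $N\ge\sqrt T$,

$$n\|(\delta')^*(QY'')\|_2^2\le Cn\varepsilon\,\bar\psi(n/4)^2\le Cn\varepsilon^2+Cn\bar\psi(n/4)^4\le CL^{20}\mathfrak r.$$

*The main term.* Split $\delta'$ into at most $L$ dyadic blocks of lags $[h,2h)$. By (2), each block has squared $\ell^2$ norm at most $C\min\{h\varepsilon^2,\varepsilon\bar\psi(h)\}$. Hence (13) gives

$$n\|(\delta')^*(QY')\|_2^2\le CL^{22}\max_{h\le d}\ n\hat\psi(h)^2\min\Big\{\frac hN,\frac{\bar\psi(h)}{\sqrt N}\Big\}.$$

Fix $h$ with $\hat\psi(h)>0$. There are two cases.

If $\sqrt{hn}\le\hat\psi(h)n^{2/3}$, the choice of $N$ gives $N\ge\hat\psi(h)\sqrt{hn}$. Then $n\hat\psi(h)^2h/N\le N\le C\mathfrak r$ by (12).

Otherwise $\hat\psi(h)n^{2/3}<\sqrt{hn}$ and $N\ge\hat\psi(h)^2n^{2/3}$. Using also $\hat\psi\le C\bar\psi$,

$$\frac{n\hat\psi(h)^2\bar\psi(h)}{\sqrt N}\le\bar\psi(h)\,\hat\psi(h)\,n^{2/3}\le C\min\big\{\bar\psi(h)\sqrt{hn},\ \bar\psi(h)^2n^{2/3}\big\}\le C\mathfrak r.\qquad∎$$

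### C.3 Convergence of the controllers

Let $\chi_j=\|M^j-M^\star\|_2$. The definition of $F^j$ gives

$$\hat F^j+\hat G^jM^\star-Y^\star=(\hat F^j-F^j)+\delta^j(M^j-M^\star). \tag{14}$$

Insert this into (7). Using $S(\hat G^j)\succeq\lambda_{\min}(R)I$, (11) and Lemma A.2, we get

$$\chi_{j+1}\le C\big(\sqrt{\tau_j}+\|\delta^j\|_1\chi_j+\|(\delta^j)^*(QY^\star)\|_2\big).$$

For $j\ge1$, (14) at index $j-1$ also shows that

$$\|\hat Y^j-Y^\star\|_2\le C(\sqrt{\tau_j}+\chi_{j-1}+\chi_j).$$

Replace $Y^\star$ by $\hat Y^j$ using Young's inequality. By the smallness of $\|\delta^j\|_1$,

$$\chi_{j+1}\le C(\sqrt{\tau_j}+\beta_j)+\tfrac18(\chi_j+\chi_{j-1}).$$

Put $X_j=n_j\chi_j^2$. Squaring, and using $n_j\tau_j=L^{10}\sqrt T$ and Lemma C.1,

$$X_{j+1}\le CL^{22}\mathfrak r+\tfrac3{32}X_j+\tfrac3{16}X_{j-1}.$$

Since $X_0,X_1\le Cn_0$, it follows that $X_j\le CL^{22}\mathfrak r$ for every $j$.

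### C.4 Regret

Decompose

$$u-M^\star e=\xi-M^\star(e\mathbf 1_{[0,n_0)})+\sum_j(M^j-M^\star)(e\mathbf 1_{I_j})+\sum_jM^j\big((\hat e-e)\mathbf 1_{I_j}\big).$$

Expanding the square and applying (E1) shows that, simultaneously for all filters $f$ and intervals $I$,

$$\|f(e\mathbf 1_I)\|_2^2\le C|I|\,\|f\|_2^2+CL^6\sqrt T\,\|f\|_1^2.$$

Together with (12), Section C.3 and Theorem 1, this bounds the squared norm of each of the at most $2L+2$ terms by $CL^{22}\mathfrak r$. Hence $\|u-M^\star e\|_2^2\le CL^{24}\mathfrak r$ on $\mathcal E$.

The inputs are always bounded by $\sqrt p+L^3$, and $(M^\star e)_t$ has bounded fourth moments. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1)$ to the expectation. Lemma A.3 completes the proof. ∎

## D. Proof of Theorem 3

Take unit eigenvectors $v$ of $Q$ and $v'$ of $R$, with eigenvalues $q,r>0$. Use standard Gaussian noise, with each $A_k$ a multiple of $vv^\top$ and each $B_k$ a multiple of $vv'^\top$. Other output directions are independent noise, and other input directions only add cost. It therefore suffices to treat scalar systems with stage cost $qy_t^2+ru_t^2$. In this appendix, $c$ and $C$ depend only on $q$ and $r$.

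Fix $1\le\ell\le T$ with $\psi(\ell)>0$, and put $a=\min\{\psi(\ell),1/4\}$. Then $a\ge\psi(\ell)/\max\{1,4\psi(1)\}$. We treat the two parts of $\mathfrak r_T(\psi)$ at lag $\ell$ separately.

### D.1 An echo and many small input coefficients

If $a^2T^{1/3}<1$, then $a^2T^{2/3}<T^{1/3}$, and this term is dominated by the one for $\ell=1$. So assume $a^2T^{1/3}\ge1$. For a small constant $\eta>0$, set

$$h=\min\{\ell,\lfloor a^2T^{1/3}\rfloor\},\qquad\varepsilon=\eta(a^2hT)^{-1/4},\qquad D=Ta^2h\varepsilon^2=\eta^2a\sqrt{hT}.$$

Then $h\varepsilon\le\eta a$ and $\varepsilon^2D=\eta^4$. For $s\in\{\pm1\}^h$, the system

$$y_t=ay_{t-h}+\varepsilon\sum_{k=1}^hs_ku_{t-k}+e_t$$

belongs to $\mathcal S(\psi)$. Suppose that an algorithm has regret at most $\eta D$ for every $s$. We derive a contradiction. This proves a lower bound $\eta D\ge c\min\{a\sqrt{\ell T},a^2T^{2/3}\}$.

**Low regret determines the input.** Let $w_t=aw_{t-h}+e_t$ be the uncontrolled output. Then $y=w+Gu$, where $G_{k+ih}=\varepsilon s_ka^i$ for $1\le k\le h$ and $i\ge0$. In particular $\|G\|_1\le2h\varepsilon$. Since $\mathbb E[w_{t+k+ih}\mid\mathcal F_t]=a^{i+1}w_{t+k-h}$,

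$$\mathcal C(u)=\mathcal C(0)+r\,\mathbb E\|u+g/r\|_2^2-\mathbb E\|g\|_2^2/r+q\,\mathbb E\|Gu\|_2^2, \tag{15}$$

where

$$g_t=qa\varepsilon\sum_{k=1}^hs_kw_{t+k-h}\sum_{i\ge0:\ t+k+ih<T}a^{2i}.$$

Let $\sigma^2=(1-a^2)^{-1}$, and let $Z$ be the $T\times h$ matrix with $Z_{tk}=w_{t+k-h}$. Define

$$\bar u=-(q\sigma^2/r)\,a\varepsilon\,Zs.$$

A controller that knows the system can implement $\bar u$. Any $h$ consecutive values of $w$ are independent and have variance at most $\sigma^2$. Summing the omitted geometric tails in $g$ gives

$$\mathbb E\|\bar u\|_2^2\le CD,\qquad\mathbb E\|\bar u+g/r\|_2^2\le CDh/T.$$

Compare $u$ with $\bar u$ in (15). For large $T$,

$$\mathbb E\|u-\bar u\|_2^2\le C\big(\eta+h/T+(h\varepsilon)^2\big)D\le C\eta D,\qquad\mathbb E\|u\|_2^2\le CD. \tag{16}$$

**The input reveals most signs.** Define the observable statistics $V_k=T^{-1}\sum_tu_ty_{t+k-h}$ for $1\le k\le h$. Write $Z^\top Z/T=\sigma^2I+\Xi$. The Gaussian process $w$ has uniformly summable covariances, so each entry of $\Xi$ has variance $O(1/T)$. Each has mean $O(h/T)$. Hence $\mathbb E\|\Xi\|_F^2\le Ch^2/T\le CT^{-1/3}$.

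By Markov's inequality, with probability at least $9/10$,

$$\|\Xi\|\le\eta,\qquad\|u-\bar u\|_2^2\le C\eta D,\qquad\|u\|_2^2\le CD.$$

On this event,

$$V=\frac{Z^\top\bar u}T+\frac{Z^\top(u-\bar u)}T+\zeta,\qquad|\zeta_k|\le\frac{\|G\|_1\|u\|_2^2}T\le C\eta^2a\varepsilon.$$

It follows that

$$\|V+(q\sigma^4/r)\,a\varepsilon\,s\|^2\le C\eta\,a^2\varepsilon^2h.$$

For small $\eta$, the estimate $\hat s=-\mathrm{sign}(V)$ then has at most $h/10$ errors. Its expected number of errors is at most $h/5$, for every $s$.

**The signs cannot be revealed.** Let $\mathbb P_s$ be the law of the input–output record. If $s$ and $s'$ differ in one coordinate, the chain rule and (16) give

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_{s'})\le2\varepsilon^2\,\mathbb E_s\|u\|_2^2\le C\eta^4.$$

For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. For uniform $s$, every estimate of $s_k$ is therefore wrong with probability at least $1/4$. The expected number of errors is at least $h/4$, a contradiction.

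This argument compares only with the time-invariant policy $\bar u$. Its impulse responses decay geometrically on the scale $h$, so $\mathcal C(\bar u)\ge TJ_\star-Ch$. Since $h=o(D)$, this part of the lower bound also holds against the benchmark $TJ_\star$.

### D.2 Dynamics that appear late

Let $h=\lceil\ell/2\rceil$ and consider the two systems

$$y_t=a(u_{t-h}\pm y_{t-h})+e_t.$$

Both belong to $\mathcal S(\psi)$. Each consists of $h$ interleaved first-order systems. Completing squares backwards in time gives

$$\mathrm{Regret}_\pm(T)=\sum_{t<T}(r+a^2P_t)\,\mathbb E_\pm(u_t\pm K_ty_t)^2,\qquad K_t=\frac{a^2P_t}{r+a^2P_t}.$$

Here $P_t\ge0$ is the cost-to-go coefficient of $y_{t+h}$. It is the same for both signs, and $P_t\ge q$ for $t<T-h$.

For $t<h$ we have $y_t=e_t$, so $(u_t,y_t)$ has the same law in both systems. Adding the two regrets gives

$$\mathrm{Regret}_+(T)+\mathrm{Regret}_-(T)\ge2r\sum_{t<\min\{h,T-h\}}K_t^2\ge c\,\ell a^4.$$

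Maximizing the bounds of D.1 and D.2 over $\ell$ proves Theorem 3. ∎

## E. Proof of Corollary 4

The first statement combines Theorems 2 and 3.

(a) If $\psi(h)=\tilde O(h^{-1/2})$, then $\mathfrak r_T(\psi)=\tilde O(\sqrt T)$ by inspection. Conversely, take any large $h$ with $\psi(h)\ge h^{-1/2}$ and set $T=h^6$. Then $\psi(h)^2T^{2/3}\ge\psi(h)\sqrt{hT}$, so $\mathfrak r_T(\psi)\ge\psi(h)\sqrt{hT}$. A bound $\mathfrak r_T(\psi)=\tilde O(\sqrt T)$ therefore forces $\sqrt h\,\psi(h)$ to be polylogarithmic in $h$.

(b) For $\alpha\ge1/2$, the first part of $\mathfrak r_T(\psi)$ equals $\sqrt T$. For $\alpha<1/2$, the increasing term $h^{1/2-\alpha}\sqrt T$ meets the decreasing term $h^{-2\alpha}T^{2/3}$ at $h=T^{1/(3+6\alpha)}$. Their common value is $T^{(2+2\alpha)/(3+6\alpha)}$. The second part equals $\max\{1,T^{1-4\alpha}\}$.

(c) The maximum is attained at $h=d$, and the constants in Theorems 2 and 3 do not depend on $d$. ∎
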